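\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\widehat{h}}
\newcommand{\vh}{\widehat{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kt}{\widetilde{\kappa}}
\newcommand{\norminf}[1]{\|#1\|_{\infty}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{model}[theorem]{Model}
\numberwithin{equation}{section}

\title{\textbf{A short proof of the componentwise forward error bound
for neural network inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the componentwise forward error bound of
El~Arar, Filip, Mary, and Riccietti for a layer of a neural network. We write
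the relative error of a neuron in closed form and observe that the product of
condition numbers in their bound is the $1$-norm of the coefficients of this
formula. Taking absolute values then gives their theorem, under the same
hypotheses and with every higher order term. No lemma is needed, and the error
of the matrix--vector product is not bounded separately. The argument also
applies when an inner product is zero and its activation is not, a case in
which the original condition numbers are undefined.
\end{abstract}

\section{Introduction}

Neural networks are often evaluated in very low precision to save time and
energy. Their neurons are not equally sensitive to the resulting errors, so it
pays to know which ones need more precision. El~Arar, Filip, Mary, and
Riccietti~\cite[Thm.~2.4]{efmr25} proved that the errors entering a neuron are
amplified by at most the product of two condition numbers, one for its inner
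product and one for its activation. They built a mixed precision accumulation
algorithm on this theorem.

Their proof follows the order of the computation. It splits the error of the
matrix--vector product into three terms and estimates them with two lemmas on
Hadamard products, which bounds the relative error of the preactivation. It
then expands the error of the activation, estimates it, and inserts the first
bound into the second.

We know of no other proof of this theorem; related analyses establish different
statements. Beuzeville et al.~\cite{bbgm24} study the backward error.
Budzinskiy et al.~\cite{bfzp25}, \cite[sect.~2.1]{lamp26} bound the
componentwise forward error of more general maps through Taylor's theorem,
which requires smoothness and leaves a second order remainder.
Murray~\cite{murr26} has no such remainder, but works in the Euclidean norm
with Lipschitz activations that are evaluated exactly. The theorem
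of~\cite{efmr25} is componentwise, has no remainder, and allows arbitrary
activations evaluated inexactly.

Does the proof need two stages? The two condition numbers enter the result only
through their product, which suggests treating the neuron as a whole. We do so
by using the secant slope of the activation to write down the exact error of
the neuron. This formula already has the shape of the bound, and the whole
proof becomes one identity, \eqref{eq.exact}, and one inequality,
\eqref{eq.bound}.

The tools are classical. Gathering factors $1+\delta$ on the terms of an inner
product is standard~\cite[sect.~3.1]{high02}. Replacing derivatives by secant
slopes to propagate differences exactly is the idea behind the interval slopes
of Krawczyk and Neumaier~\cite{krne85} and, for neural networks, the
multipliers of Shrikumar et al.~\cite{sgk17}. Stummel~\cite{stum81} derives
condition numbers from linear error equations. The error model and the theorem
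belong to~\cite{efmr25}; our contribution is the shorter derivation.

Section~\ref{sec:analysis} contains the proof and its consequences, and
section~\ref{sec:concl} compares it with the original.

\section{Componentwise analysis from an exact error formula}
\label{sec:analysis}

\subsection{Setting and error model}

A network with weights $W_\ell\in\R^{n_\ell\times n_{\ell-1}}$ maps an input
$h_0\in\R^{n_0}$ to $h_L$ through
\[
v_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\phi_\ell(v_\ell),
\qquad \ell=1,\dots,L,
\]
where each $\phi_\ell:\R\to\R$ is an arbitrary function. Activations, absolute
values, inequalities, and the product $\circ$ all act entry by entry, and every
entry of $\one$ equals $1$. Computed quantities carry a hat and obey the model
of~\cite{efmr25}.

\begin{model}\label{model}
The input is exact, $\hh_0=h_0$, and for $\ell=1,\dots,L$,
\[
\vh_\ell=\big(W_\ell\circ(\one+\Delta W_\ell)\big)\hh_{\ell-1},\qquad
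\hh_\ell=\phi_\ell(\vh_\ell)\circ(\one+\Delta\phi_\ell),
\]
where $|(\Delta W_\ell)_{ij}|\le(\eps^W_\ell)_i$ and
$|(\Delta\phi_\ell)_i|\le(\eps^\phi_\ell)_i$ for all $i$ and $j$, with
$\eps^W_\ell,\eps^\phi_\ell\in\R^{n_\ell}$.
\end{model}

\subsection{Preliminaries}

Fix a layer $\ell$ and a neuron $i$, and abbreviate
\[
\phi=\phi_\ell,\qquad a_j=(W_\ell)_{ij}(h_{\ell-1})_j,\qquad
v=(v_\ell)_i=\sum_j a_j,\qquad \vh=(\vh_\ell)_i.
\]

\paragraph{The two condition numbers.}
In~\cite[sect.~2.2]{efmr25}, the $i$th components of the vectors
$\kappa_{v_\ell}$ and $\kappa_{\phi_\ell}(v_\ell)$ are defined as nonnegative
numbers $\kappa_v$ and $\kappa_\phi$ such that
\begin{equation}\label{eq.kappa}
\kappa_v=\frac{\sum_j|a_j|}{|v|},\qquad
\phi(\vh)=\phi(v)\Big(1\pm\kappa_\phi\,\frac{\vh-v}{v}\Big)
\end{equation}
for one choice of sign. Thus $\kappa_\phi$ refers to the perturbation that
actually occurs, and no limit is taken. An inactive neuron, with
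$\phi(v)=\phi(\vh)=0$, has $\kappa_\phi=0$. Section~\ref{sec:interp} deals with
the cases in which \eqref{eq.kappa} does not define finite numbers.

\paragraph{Their product.}
Put $s=\pm\kappa_\phi/v$, with the sign from \eqref{eq.kappa}. Then
\eqref{eq.kappa} gives
\begin{equation}\label{eq.slope}
\phi(\vh)=\phi(v)\big(1+s(\vh-v)\big),\qquad
\sum_j|sa_j|=\kappa_\phi\kappa_v.
\end{equation}

\subsection{The proof}\label{sec:proof}

Suppose that the input of the layer satisfies
\begin{equation}\label{eq.input}
\hh_{\ell-1}=h_{\ell-1}\circ(\one+\Delta h_{\ell-1}),\qquad
|\Delta h_{\ell-1}|\le\eps^h_{\ell-1}\in\R^{n_{\ell-1}},
\end{equation}
and write $\delta_j=(\Delta W_\ell)_{ij}$, $\theta_j=(\Delta h_{\ell-1})_j$,
and $\eta=(\Delta\phi_\ell)_i$. By Model~\ref{model} and \eqref{eq.slope},
\[
\vh=\sum_j a_j(1+\delta_j)(1+\theta_j),\qquad
(\hh_\ell)_i=(h_\ell)_i\big(1+s(\vh-v)\big)(1+\eta).
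\]
Hence $(\hh_\ell)_i=(h_\ell)_i\big(1+(\Delta h_\ell)_i\big)$ with
\begin{equation}\label{eq.exact}
(\Delta h_\ell)_i
=\Big[\sum_j sa_j\big(\delta_j+\theta_j(1+\delta_j)\big)\Big](1+\eta)+\eta.
\end{equation}
Since $\sum_j|sa_j|=\kappa_\phi\kappa_v$, the triangle inequality gives
\begin{equation}\label{eq.bound}
|(\Delta h_\ell)_i|\le\kappa_\phi\kappa_v
\Big((\eps^W_\ell)_i+\norminf{\eps^h_{\ell-1}}\big(1+(\eps^W_\ell)_i\big)\Big)
\big(1+(\eps^\phi_\ell)_i\big)+(\eps^\phi_\ell)_i.
\end{equation}
As $i$ was arbitrary, this proves the theorem.

\begin{theorem}[{El~Arar, Filip, Mary, and Riccietti~\cite[Thm.~2.4]{efmr25}}]
\label{thm.main}
Under Model~\ref{model} and assumption \eqref{eq.input}, and with
$\kappa_{v_\ell}$ and $\kappa_{\phi_\ell}(v_\ell)$ given componentwise by
\eqref{eq.kappa}, the computed output of layer $\ell$ has the form
$\hh_\ell=h_\ell\circ(\one+\Delta h_\ell)$ with
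$|\Delta h_\ell|\le\eps^h_\ell$, where
\[
\eps^h_\ell=\kappa_{\phi_\ell}(v_\ell)\circ\kappa_{v_\ell}\circ
\big(\eps^W_\ell+\norminf{\eps^h_{\ell-1}}(\one+\eps^W_\ell)\big)
\circ(\one+\eps^\phi_\ell)+\eps^\phi_\ell.
\]
\end{theorem}

\subsection{Interpretation of the proof and consequences}\label{sec:interp}

The remarks in this section are not needed for Theorem~\ref{thm.main}.

When $\phi(v)\ne0$ and $\vh\ne v$, the number $s$ is the secant slope of the
activation divided by its value:
\begin{equation}\label{eq.s}
s=\frac{1}{\phi(v)}\cdot\frac{\phi(\vh)-\phi(v)}{\vh-v}.
\end{equation}
If $\phi$ is differentiable at $v$, then $|s|\to|\phi'(v)/\phi(v)|$ as
$\vh\to v$. This limit is the quantity that \cite[Alg.~3.1]{efmr25} estimates
and compares with a tolerance in order to select the neurons to recompute.

The proof uses nothing about the condition numbers except \eqref{eq.slope}, and
this settles the degenerate cases. Unless $\phi(v)=0\ne\phi(\vh)$, the first
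equation in \eqref{eq.slope} has a solution: take $s=0$ if $\phi(\vh)=\phi(v)$,
and \eqref{eq.s} otherwise. Then \eqref{eq.exact} and \eqref{eq.bound} hold
even if $v=0$, with $\kappa_\phi\kappa_v$ read as $|s|\sum_j|a_j|$. For
example, the logistic sigmoid has $\phi(0)=1/2$ and $|\phi'|\le1/4$, so at
$v=0$ this factor is at most $\frac12\sum_j|a_j|$.

In the remaining case, $\phi(v)=0\ne\phi(\vh)$, the convention
of~\cite{efmr25} is $\kappa_\phi=\infty$ and no finite bound is claimed. None
is possible: with ReLU, $(a_1,a_2)=(1,-1-t)$, $\delta_1=2t>0$, and no other
error, the exact output is $0$ and the computed output is $t$.

Finally, \eqref{eq.exact} can be unrolled over the network. Separating the
terms that contain a factor $\theta_j$ turns it into
\begin{equation}\label{eq.rec}
\Delta h_\ell=M_\ell\,\Delta h_{\ell-1}+r_\ell,
\end{equation}
where, with the quantities of neuron $i$ in row $i$,
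\[
(M_\ell)_{ij}=sa_j(1+\delta_j)(1+\eta),\qquad
(r_\ell)_i=(1+\eta)\sum_j sa_j\delta_j+\eta.
\]

\begin{corollary}\label{cor}
Assume Model~\ref{model}, with finite condition numbers \eqref{eq.kappa} at
every neuron, and let
$\kt_\ell=\kappa_{\phi_\ell}(v_\ell)\circ\kappa_{v_\ell}
\circ(\one+\eps^\phi_\ell)$. Then $\hh_L=h_L\circ(\one+\Delta h_L)$ with
\[
\norminf{\Delta h_L}\le\sum_{\ell=1}^L
\Big(\prod_{k=\ell+1}^L\norminf{\kt_k\circ(\one+\eps^W_k)}\Big)
\Big(\norminf{\kt_\ell\circ\eps^W_\ell}+\norminf{\eps^\phi_\ell}\Big).
\]
\end{corollary}

\begin{proof}
Starting from $\Delta h_0=0$, \eqref{eq.rec} gives
$\Delta h_L=\sum_{\ell=1}^L M_L\cdots M_{\ell+1}r_\ell$, an empty product being
the identity. By \eqref{eq.slope}, the vector of row sums of $|M_k|$ is at most
$\kt_k\circ(\one+\eps^W_k)$, and
$|r_\ell|\le\kt_\ell\circ\eps^W_\ell+\eps^\phi_\ell$. Now take norms.
\end{proof}

Deleting the factors $\one+\eps^W$ and $\one+\eps^\phi$ leaves the first order
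bound of~\cite[Cor.~2.5]{efmr25}.

\section{Conclusion: discussion and limitations}\label{sec:concl}

We have obtained the main theorem of~\cite{efmr25} by replacing each error in
the exact formula \eqref{eq.exact} with its bound. The original proof is also
elementary, and rests on the same definitions and on the triangle inequality.
The saving comes from postponing every estimate until the error of the whole
neuron is known. The three-term splitting, both Hadamard product lemmas, and
the separate bound on the preactivation then become unnecessary, and the five
successive bounds of~\cite[sect.~2.3]{efmr25} reduce to the single
bound~\eqref{eq.bound}.

Two limitations of the theorem remain.
\begin{itemize}
\item Like $\kappa_\phi$, the slope $s$ depends on the computed value $\vh$. An
a priori bound therefore needs information about the activation. For instance,
a Lipschitz constant $\lambda$ gives $|s|\le\lambda/|\phi(v)|$ in \eqref{eq.s}.
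\item Model~\ref{model} contains only relative errors and entrywise
activations, so it does not cover underflow, overflow, or maps such as softmax.
An analogue of \eqref{eq.exact} for such maps would require a matrix of slopes;
first order analyses are given in~\cite{bfzp25,lamp26}.
\end{itemize}

\end{document}
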